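# DeGroot–Friedkin Dynamics with Topic-Sensitive Self-Appraisal: A Sign Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the signed multi-topic DeGroot–Friedkin (DF) model of Luan, Razaq, Wu, and Altafini, the agents' logic matrices have no effect on social power, because self-appraisal uses only total influence. We study rules that multiply an agent's total influence by a positive, locally Lipschitz function of its composition across topics. Such a rule is called topic-sensitive if this function is not constant near the boundary of the topic simplex. This includes every nonconstant analytic, convex, or concave function. Consider at least three topics and a network that reaches consensus for all self-weights and has all centralities in $(0,1/2)$. We prove that some topic-sensitive rule converges for all well-posed positive logic matrices if and only if the network has no antagonistic tie. With one such tie, however weak, every topic-sensitive rule admits nearly identical positive logic matrices that produce an attracting cycle of any given period, and others that produce chaos. Without one, sufficiently mild rules converge globally, under an explicit bound of order $1/m$ for $m$ topics. With an antagonistic tie and sufficiently many topics of unequal salience, logic can also place social power near any prescribed profile.

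*Index Terms:* Opinion dynamics, social power, signed graphs, interdependent topics, chaos.

## I. Introduction

Models of opinion dynamics describe how a group reaches a collective position and how much each member contributes to it [1]. In the DeGroot model [2], these contributions are the entries of a dominant left eigenvector and are called social powers. When the same group discusses many issues, power feeds back on itself, since an agent who shaped one outcome enters the next discussion with more confidence.

The DeGroot–Friedkin (DF) model formalizes this feedback [3], [4]. Its main prediction is that social power forgets its initial value and settles at a profile determined by network centrality. Later work established exponential convergence and treated switching networks [5] and stubborn agents [6]. Separately, DeGroot-type models were extended to logically interdependent topics [7], [8] and to antagonistic ties [9].

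Luan, Razaq, Wu, and Altafini [10] combined these two extensions with reflected appraisal, and asked whether long-run power can depend on the agents' logic as well as on the network. Under their assumptions it cannot. Antagonism enters only through a positive centrality vector, and logic cancels when influence is summed over topics [10, Prop. 3]. They attributed this cancellation to the aggregation rule and proposed designing rules that respond to the topic composition of an agent's influence.

This paper determines when such a design is compatible with convergence. We consider rules that score an agent by her total influence times a function of its composition. We assume that every scalar discussion reaches consensus and that all centralities are positive (Assumption 1), which follows from the hypotheses of [10]. Suppose also that there are at least three topics and that every centrality is below $1/2$, so that the scalar DF model has an interior equilibrium. The answer then depends only on signs.

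If one tie is antagonistic, no topic-sensitive rule guarantees convergence (Theorem 1). For each such rule, positive and nearly identical logic matrices can produce several attracting equilibria, an attracting cycle of any given period, or positive topological entropy. Every individual discussion still reaches consensus. In particular, the rule of [10] is the only analytic rule in our class that always converges. If no tie is antagonistic, every sufficiently mild rule converges globally for all positive logic matrices (Theorem 3).

We complement this dichotomy in two ways. First, with an antagonistic tie and enough topics of unequal salience, logic can override centrality. It can drive all but an arbitrarily small fraction of initial states close to any prescribed power profile (Theorem 2 and Corollary 1). Second, we show that the hypotheses matter. The dichotomy fails for two topics. Outside a rank-one case, the order $1/m$ of the bound in Theorem 3 is optimal, and that theorem fails if the logic may have negative entries.

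Chaos is known in other state-dependent averaging models, such as Markov influence systems [11], where the dependence of the weights on the state can be designed. Here that dependence is fixed by the DF model, and both the network and the rule are given. Our proofs use several established ideas: the aggregation of nearly decomposable systems [12], automata that compute functions of unknown probabilities [13], topological horseshoes [14], and sensitivity bounds from the Markov chain tree theorem [15], [16]. The new mechanism is that one negative tie allows nonnegative logical couplings to cancel exactly. This makes the influence profile arbitrarily sensitive to the self-weights.

Section II fixes notation and Section III formulates the model. Sections IV and V treat networks with and without antagonism. Section VI concludes, and the Appendix contains three technical lemmas.

## II. Preliminaries

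### A. Notation

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf e_i$ for a basis vector. The bracket $[\,\cdot\,]$ equals one if the enclosed statement holds and zero otherwise. Let $\mathcal H_n=\{\mathbf x\in\mathbb R^n:\mathbf 1^\top\mathbf x=1\}$ and $\Delta_n=\{\mathbf x\in\mathcal H_n:\mathbf x\ge0\}$. Interiors, boundaries, balls, and volumes are relative to $\mathcal H_n$. Convergence in $\mathrm C^1$ means uniform convergence of functions and their first derivatives.

An eigenvalue is *dominant* if it exceeds all other eigenvalues in modulus. A matrix with unit row sums is *eventually stochastic* (ES) if $1$ is a simple dominant eigenvalue with a positive left eigenvector.

### B. Signed Influence Networks

The agents are $\mathcal I=\{1,\dots,n\}$, with $n\ge3$. The relative interaction matrix $R=[r_{ij}]$ has zero diagonal and unit row sums. A negative entry of $R$ is an *antagonistic tie*. For self-weights $\mathbf x\in\Delta_n$, the influence matrix is
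$$W(\mathbf x)=\operatorname{diag}(\mathbf x)+(I-\operatorname{diag}(\mathbf x))R .$$
The following assumption is in force throughout.

**Assumption 1.** There is a centrality vector $\mathbf r\in\operatorname{int}\Delta_n$ with $\mathbf r^\top R=\mathbf r^\top$. For every $\mathbf x\in\Delta_n$, the eigenvalue $1$ of $W(\mathbf x)$ is simple and dominant.

This holds for every irreducible $R\ge0$. By [10, Prop. 1], it also holds under the spectral and single-leader contractivity assumptions of that paper.

Assumption 1 implies that $R$ is irreducible. Indeed, $I-W=(I-\operatorname{diag}(\mathbf x))(I-R)$ shows that $\mathbf r$ spans the left kernel of $I-R$, whereas a proper closed set of agents would support another vector of that kernel.

The normalized dominant left eigenvector $\boldsymbol\alpha(\mathbf x)$ of $W(\mathbf x)$ is smooth on $\Delta_n$ and satisfies
$$\alpha_i(\mathbf x)(1-x_i)=\kappa(\mathbf x)r_i,\qquad \kappa(\mathbf x)=\Big(\sum_j\frac{r_j}{1-x_j}\Big)^{-1},\tag{1}$$
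with $\kappa=0$ at the vertices. This is the scalar DF map. It is injective on $\operatorname{int}\Delta_n$, because the numbers $1-x_i$ are proportional to $r_i/\alpha_i$ and sum to $n-1$. If $r_{\max}:=\max_i r_i<1/2$, it has a unique interior fixed point $\mathbf x^*$ (see [4], [10], or Lemma 3 below with $f\equiv1$).

We also use the reversed network, defined by $\widetilde r_{ji}=r_ir_{ij}/r_j$ and $\widetilde W(\mathbf x)=\operatorname{diag}(\mathbf x)+(I-\operatorname{diag}(\mathbf x))\widetilde R$. By (1),
$$\alpha_j\widetilde w_{ji}=\alpha_iw_{ij},\qquad \widetilde W\mathbf 1=\mathbf 1,\qquad \boldsymbol\alpha^\top\widetilde W=\boldsymbol\alpha^\top.\tag{2}$$
Thus $\widetilde W$ is similar to $W^\top$ away from the vertices. By continuity, the two have the same characteristic polynomial on all of $\Delta_n$.

## III. Model Formulation

### A. Multidimensional DeGroot Dynamics

A *logic profile* is a family $C_1,\dots,C_n$ of $m\times m$ matrices with unit row sums. It is *positive* if all entries are positive. Its *heterogeneity* is $\max_{i,j}\|C_i-C_j\|_\infty$. As in [10], the opinions $\mathbf y_i\in\mathbb R^m$ evolve within an issue according to
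$$\mathbf y_i(t+1)=\sum_jw_{ij}(\mathbf x)\,C_i\,\mathbf y_j(t).$$
The system matrix $\mathcal A(\mathbf x)$ has blocks $w_{ij}(\mathbf x)C_i$.

The profile is *regular* if $1$ is a simple dominant eigenvalue of $\mathcal A(\mathbf x)$ for every $\mathbf x\in\Delta_n$. This is [10, Assumption 4], and it means that every discussion reaches consensus. The normalized left eigenvector then has blocks $\boldsymbol\mu_i(\mathbf x)\in\mathbb R^m$, which record the influence of agent $i$ through each topic.

**Lemma 1 (Topic compositions).** *Regularity is an open condition on profiles. For a regular profile, the equations*
$$\boldsymbol\pi_j=\sum_i\widetilde w_{ji}(\mathbf x)\,C_i^\top\boldsymbol\pi_i,\qquad \boldsymbol\pi_j\in\mathcal H_m,\quad j\in\mathcal I,\tag{3}$$
*have a unique solution. It is jointly smooth in $\mathbf x\in\Delta_n$ and the profile, and $\boldsymbol\mu_i=\alpha_i\boldsymbol\pi_i$.*

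*Proof:* Let $\mathcal T(\mathbf x)$ be the operator on $(\mathbb R^m)^n$ given by the right side of (3). By (2), it is similar to $\mathcal A^\top$ away from the vertices. Hence the two have the same characteristic polynomial everywhere.

The surjection $(\mathbf v_j)_j\mapsto(\mathbf 1^\top\mathbf v_j)_j$ intertwines $\mathcal T$ with $\widetilde W$. Let $Z$ be its kernel. By Assumption 1, regularity is equivalent to $\mathcal T|_Z$ having spectral radius below one throughout the compact set $\Delta_n$. This is an open condition. It makes $I-\mathcal T$ invertible on $Z$, which gives existence, uniqueness, and smoothness. Multiplying (3) by $\alpha_j$ and using (2) gives the eigenvector equation for $\boldsymbol\mu$. ∎

We call $\boldsymbol\pi_i$ the *composition* of the influence of agent $i$. In a signed network it may have negative entries.

### B. Topic-Sensitive Self-Appraisal

A *rule* is a positive, locally Lipschitz function $f$ on an open neighborhood $U$ of $\Delta_m$ in $\mathcal H_m$. Self-weights are updated across issues by $\mathbf x(s+1)=\boldsymbol\phi(\mathbf x(s))$, where
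$$\boldsymbol\phi(\mathbf x)=\Psi(\mathbf x,\boldsymbol\pi(\mathbf x)),\qquad \Psi_i(\mathbf x,\boldsymbol\sigma)=\frac{\alpha_i(\mathbf x)f(\boldsymbol\sigma_i)}{\sum_j\alpha_j(\mathbf x)f(\boldsymbol\sigma_j)}.\tag{4}$$

A profile is *admissible* if it is regular, each $C_i$ is ES with positive diagonal, and $\boldsymbol\pi_i(\mathbf x)\in U$ for all $i$ and all $\mathbf x\in\Delta_n$. The second condition is automatic for positive profiles. For an admissible profile, $\boldsymbol\phi$ is a continuous self-map of $\Delta_n$. It fixes the vertices and sends every other point into the interior.

The choice $f\equiv1$ is the total-mass rule of [10], for which $\boldsymbol\phi=\boldsymbol\alpha$. A *linear rule* is $f(\boldsymbol\pi)=\boldsymbol\theta^\top\boldsymbol\pi$ on $U=\{\boldsymbol\theta^\top\boldsymbol\pi>0\}$, where $\theta_p>0$ is the *salience* of topic $p$. The rule $\|\boldsymbol\pi\|_2$ rewards specialists, and its reciprocal rewards brokers.

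**Definition 1.** A rule is *topic-sensitive* if it is not constant on any neighborhood of $\partial\Delta_m$ in $\Delta_m$.

Every real-analytic, convex, or concave rule that is nonconstant on $\Delta_m$ is topic-sensitive.

**Remark 1.** Suppose that every agent is scored by one common function of her own $\boldsymbol\mu_i$, and that the scores are normalized. If the result must equal $\boldsymbol\alpha$ whenever $\boldsymbol\mu=\boldsymbol\alpha\otimes\boldsymbol\pi$, then the score of $t\boldsymbol\pi$ is proportional to $t$, which gives (4). Conversely, every rule (4) reproduces the dynamics of [10] when the logic matrices share their dominant left eigenvector.

## IV. Dynamics with an Antagonistic Tie

### A. Slowly Coupled Classes of Topics

Our constructions divide the topics into classes and couple the classes weakly. The next lemma is a signed version of Simon–Ando aggregation [12]. The couplings are nonnegative, but their averages $h_k$ need not be.

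**Lemma 2 (Slow coupling).** *Partition the topics into classes $S_0,\dots,S_N$, with $N\ge1$. Let $\{\bar C_i\}$ be a nonnegative block diagonal profile whose restriction to each $S_k$ is regular. Denote the compositions of that restriction, extended by zeros, by $\boldsymbol\pi_i^k(\mathbf x)$. Given numbers $\gamma^k_{i,p}\ge0$, set*
$$h_k(\mathbf x)=\sum_{i\in\mathcal I}\sum_{p\in S_0}\alpha_i(\mathbf x)\,\pi^0_{i,p}(\mathbf x)\,\gamma^k_{i,p},\qquad 1\le k\le N.\tag{5}$$
*Suppose that $1+\sum_kh_k>0$ on $\Delta_n$. Then some sequence of positive regular profiles converges to $\{\bar C_i\}$ and has compositions converging in $\mathrm C^1(\Delta_n)$ to*
$$\boldsymbol\sigma_i=\frac{\boldsymbol\pi_i^0+\sum_kh_k\boldsymbol\pi_i^k}{1+\sum_kh_k}.\tag{6}$$

*Proof:* Fix one topic $p_k$ in each class. Let $\Gamma_i$ be the matrix with zero row sums whose only nonzero off-diagonal entries are $\gamma_{i,p}^k$ at $(p,p_k)$ for $p\in S_0$ and $k\ge1$, and $1$ at $(p,p_0)$ for $p\notin S_0$. For small $\eta>0$, the matrices
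$$C_i^\eta=(I+\eta\Gamma_i)\bar C_i$$
are stochastic. The associated operator from Lemma 1 has the form $\mathcal T_\eta=\mathcal T_0+\eta\mathcal T'$.

The eigenvalue $1$ of $\mathcal T_0$ is semisimple, with multiplicity $N+1$. The other eigenvalues lie inside the unit circle, uniformly in $\mathbf x$. Let $V$ be the matrix with columns $(\boldsymbol\pi_i^k)_{i\in\mathcal I}$, $0\le k\le N$, and define $L$ by $(L\mathbf v)_k=\sum_i\alpha_i\mathbf 1_{S_k}^\top\mathbf v_i$. By (2),
$$\mathcal T_0V=V,\qquad L\mathcal T_0=L,\qquad LV=I.$$

Let $\mathcal P_\eta$ be the Riesz projector of $\mathcal T_\eta$ for the eigenvalues near $1$. It is a contour integral of the resolvent [17, Ch. II], so it is jointly smooth in $(\mathbf x,\eta)$ for small $|\eta|$. The columns of $V_\eta=\mathcal P_\eta V$ form a basis of its range. Writing $\mathcal T_\eta V_\eta$ in this basis and applying $L$ gives
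$$\mathcal T_\eta V_\eta=V_\eta(I+\eta H_\eta),\qquad H_\eta=(LV_\eta)^{-1}L\mathcal T'V_\eta .$$
The $(l,k)$ entry of $H_0$ is $\sum_i\alpha_i(\boldsymbol\pi_i^k)^\top\Gamma_i\mathbf 1_{S_l}$. Hence
$$H_0=\begin{bmatrix}-\mathbf 1^\top\mathbf h&\mathbf 1^\top\\ \mathbf h&-I\end{bmatrix},\qquad \det(tI-H_0)=t(t+1)^{N-1}(t+1+\mathbf 1^\top\mathbf h).$$

For small $\eta>0$, therefore, $H_\eta$ has one simple eigenvalue near zero. This eigenvalue is exactly zero, since $1$ is an eigenvalue of $\mathcal T_\eta$. The other eigenvalues $t$ are bounded and have uniformly negative real parts, so $|1+\eta t|<1$. Thus $\{C_i^\eta\}$ is regular.

Let $\Pi_\eta$ be the spectral projector of $H_\eta$ at zero. The vector $V_\eta\Pi_\eta(1,\mathbf h^\top)^\top$ is fixed by $\mathcal T_\eta$ and is smooth in $(\mathbf x,\eta)$. At $\eta=0$ it equals $(1+\mathbf 1^\top\mathbf h)\boldsymbol\sigma$. Normalizing it proves the convergence to (6).

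Finally, replace $C_i^\eta$ by $(1-\zeta)C_i^\eta+\zeta\mathbf 1\mathbf 1^\top/m$. By Lemma 1, a sufficiently small $\zeta=\zeta(\eta)>0$ preserves regularity and the limit. ∎

We will often use classes on which $\bar C_i=\mathbf 1\mathbf c_i^\top$. Such a class is regular, because $\mathcal T|_Z=0$. Its compositions are $\sum_i\widetilde w_{ji}\mathbf c_i$.

### B. Cycles and Chaos for Every Topic-Sensitive Rule

**Theorem 1 (Loss of convergence).** *Suppose that Assumption 1 holds, $r_{\max}<1/2$, and $R$ has a negative entry. Let $m\ge3$, let $f$ be any topic-sensitive rule, and let $\delta>0$.*

1. *For every $k\ge1$, there is a positive admissible profile of heterogeneity below $\delta$ for which $\boldsymbol\phi$ has an attracting interior orbit of least period $k$ and, in addition, an attracting interior equilibrium.*
2. *There is a positive admissible profile of heterogeneity below $\delta$ for which $\boldsymbol\phi$, on a compact forward invariant set, is semiconjugate onto the full shift on two symbols. In particular, its topological entropy is at least $\log2$.*

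*Each conclusion persists under small perturbations of the profile.*

The proof uses two topics to realize the function
$$Q_{\mathbf z}(\mathbf x)=\sum_i\frac{\alpha_i(\mathbf x)}{r_i}(x_i-z_i)^2,\qquad \mathbf z\in\operatorname{int}\Delta_n,$$
as an averaged coupling (5). On $\Delta_n$, this function vanishes only at $\mathbf z$. Writing $x_i-z_i=(1-z_i)-(1-x_i)$ and using (1) gives
$$Q_{\mathbf z}(\mathbf x)=\sum_i\alpha_i(\mathbf x)\frac{(1-z_i)^2}{r_i}-(n-1)\kappa(\mathbf x).\tag{7}$$
The antagonistic tie will supply the one negative term in (7).

*Proof:* Let $r_{ab}<0$. Take the norm $|\cdot|$, the ball $\mathcal B$ around $\mathbf x^*$, and the constants $\lambda,\beta,\epsilon_1$ from Lemma 4 in the Appendix.

*Construction.* Let $S_0=\{1,2\}$ and $S_1=\{3,\dots,m\}$. On $S_0$, let every row of $\bar C_i$ equal $\mathbf e_1+\epsilon[i=a](\mathbf e_2-\mathbf e_1)$. On $S_1$, let every row equal one probability vector $\mathbf c$. Then
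$$\boldsymbol\pi_i^0(\mathbf x)=\mathbf e_1+\epsilon\,\widetilde w_{ia}(\mathbf x)(\mathbf e_2-\mathbf e_1),\qquad \boldsymbol\pi_i^1=\mathbf c .$$
We require $0<\epsilon\le\epsilon_0$. Here $\epsilon_0<\min\{1,\delta/2\}$ is so small that each $\boldsymbol\pi_i^0-\mathbf e_1$ has supremum norm and Lipschitz constant at most $\epsilon_1/4$.

For $\nu\ge0$, $M>0$, and $\mathbf z\in\mathcal B$, choose
$$\gamma^1_{i,p}=\nu+\frac{M(1-z_i)^2}{r_i}-\frac{M(n-1)}{\epsilon\,r_ar_{ab}}\,[i=b,\ p=2].\tag{8}$$
These numbers are positive because $r_{ab}<0$. By (1) and (2), $\alpha_b\pi^0_{b,2}=\epsilon\kappa r_ar_{ab}$. Hence (5) and (7) give $h_1=\nu+MQ_{\mathbf z}\ge0$. For $u\in[0,1]$, define
$$G(\mathbf x,u)=\Psi\big(\mathbf x,(u\boldsymbol\pi_i^0(\mathbf x)+(1-u)\mathbf c)_{i\in\mathcal I}\big).$$
The limiting compositions (6) induce the map
$$\boldsymbol\phi_{\mathbf z}(\mathbf x)=G(\mathbf x,u_{\mathbf z}(\mathbf x)),\qquad u_{\mathbf z}(\mathbf x)=\frac1{1+\nu+MQ_{\mathbf z}(\mathbf x)}.\tag{9}$$
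These compositions stay within $\epsilon_1/4$ of $\Delta_m$. The profiles supplied by Lemma 2 are therefore eventually admissible, with heterogeneity below $\delta$. It suffices to prove each statement for (9), through conditions that survive $\mathrm C^1$-small changes of the compositions. By Lemma 1, this also proves persistence.

*Choice of $\epsilon$ and $\mathbf c$.* By (2), the entries of column $a$ of $\widetilde W(\mathbf x^*)$ have weighted average $x_a^*$, with positive weights. One entry equals $x_a^*$ and another is negative, so some entry exceeds $x_a^*$. Apply Lemma 5 to these two distinct positive entries. After relabeling the topics, it gives $\epsilon\le\epsilon_0$, $\mathbf c$, and $\bar u\in(0,1]$ for which the numbers $f(\bar u\boldsymbol\pi_i^0(\mathbf x^*)+(1-\bar u)\mathbf c)$ are not all equal. Thus
$$G(\mathbf x^*,\bar u)\ne\mathbf x^*,\qquad G(\cdot,0)=\boldsymbol\alpha.\tag{10}$$
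By Lemma 4, each $G(\cdot,u)$ is a $\lambda$-contraction of $\mathcal B$ into its interior.

*Proof of Statement 1.* Set $\nu=1/\bar u-1$, so that $u_{\mathbf z}(\mathbf z)=\bar u$. Let $\mathbf y_0$ be the fixed point of the contraction $\boldsymbol\alpha^{k-1}\circ G(\cdot,\bar u)$, where the power denotes iteration. Put $\mathbf y_1=G(\mathbf y_0,\bar u)$ and $\mathbf y_{j+1}=\boldsymbol\alpha(\mathbf y_j)$ for $1\le j<k$. Then $\mathbf y_k=\mathbf y_0$.

If one of these points were $\mathbf x^*$, all would be, by injectivity of $\boldsymbol\alpha$. This contradicts (10). Hence $|\mathbf y_j-\mathbf x^*|$ is positive and strictly decreasing for $1\le j\le k$, and the points $\mathbf y_0,\dots,\mathbf y_{k-1},\mathbf x^*$ are distinct. Surround them by disjoint closed balls $\mathcal B_0,\dots,\mathcal B_{k-1},\mathcal B_*\subset\mathcal B$ of equal radius, and set $\mathcal B_k=\mathcal B_0$.

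As $M\to\infty$, the function $u_{\mathbf z}$ tends to zero in $\mathrm C^1$ on each of these balls other than $\mathcal B_0$, uniformly in $\mathbf z\in\mathcal B_0$. For large $M$, therefore, $\boldsymbol\phi_{\mathbf z}$ maps $\mathcal B_*$ into its interior and maps $\mathcal B_j$ into $\operatorname{int}\mathcal B_{j+1}$ for $1\le j<k$. Also, $\boldsymbol\phi_{\mathbf z}(\mathbf z)=G(\mathbf z,\bar u)\in\operatorname{int}\mathcal B_1$. Thus $\mathbf z\mapsto\boldsymbol\phi_{\mathbf z}^k(\mathbf z)$ is a continuous self-map of $\mathcal B_0$. By Brouwer's theorem it has a fixed point, which we take as $\mathbf z$. This point has least period $k$ under $\boldsymbol\phi_{\mathbf z}$.

The gradient of $u_{\mathbf z}$ vanishes at $\mathbf z$. It is $O(1/M)$ at the other points of the orbit and on $\mathcal B_*$. For large $M$, the hypotheses of Lemma 4(2) therefore hold with $\epsilon_1/2$ in place of $\epsilon_1$, both on $\mathcal B_*$ and on small balls of equal radius around the orbit points. Consequently, for all compositions that are sufficiently close in $\mathrm C^1$, the map is a contraction on each of these balls. It sends $\mathcal B_*$ into itself and each orbit ball into the next. Banach's theorem gives the attracting equilibrium and the attracting orbit.

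*Proof of Statement 2.* Set $\nu=0$. For $t>0$, let $\hat{\mathbf z}(t)$ be the fixed point of $G(\cdot,1/(1+t^2))$ in $\mathcal B$. This curve is continuous, and it is nonconstant by (10). It is therefore nonconstant on some interval $(\beta\lambda t,t)$. By connectedness, that interval contains points $t_1<t_2<t_3$ such that
$$\hat{\mathbf z}(t_1)\ne\hat{\mathbf z}(t_2),\qquad\hat{\mathbf z}(t_3)\ne\hat{\mathbf z}(t_2),\qquad \beta\lambda t_2<t_1 .$$
Take $\mathbf z=\hat{\mathbf z}(t_2)$ and $\varrho=\sqrt{MQ_{\mathbf z}}$, so that $u_{\mathbf z}=1/(1+\varrho^2)$. As $M\to\infty$, the set $\{\varrho\le t_3\}$ shrinks to $\mathbf z$. In particular, it eventually lies in $\mathcal B$.

On $\{\varrho=t_2\}$ we have $|\boldsymbol\phi_{\mathbf z}(\mathbf x)-\mathbf z|\le\lambda|\mathbf x-\mathbf z|$. Lemma 4(1) then gives $\varrho(\boldsymbol\phi_{\mathbf z}(\mathbf x))\le\beta\lambda t_2<t_1$.

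On $\{\varrho=t_j\}$ with $j\in\{1,3\}$, the map $\boldsymbol\phi_{\mathbf z}$ tends uniformly to the point $G(\mathbf z,1/(1+t_j^2))$, which differs from $\mathbf z$. Hence $\varrho(\boldsymbol\phi_{\mathbf z}(\mathbf x))>t_3$ there for large $M$.

Fix such an $M$. These strict inequalities on compact sets persist under uniformly small perturbations of the map, and Lemma 6 completes the proof. ∎

**Remark 2.** Theorem 1 also bears on the total-mass rule itself. Let $D=\operatorname{diag}(\boldsymbol\theta)$. Replacing each $C_i$ by $D^{-1}C_iD$ replaces $\boldsymbol\mu_i$ by $D\boldsymbol\mu_i$, up to normalization. The linear rule is therefore the total-mass rule applied to positive matrices whose row sums tend to one as $\boldsymbol\theta\to\mathbf 1$. Under the hypotheses of Theorem 1, arbitrarily small departures from unit row sums in the logic can thus make the update of [10] chaotic.

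### C. Prescribing Social Power

The orbits in Theorem 1 lie near $\mathbf x^*$. With more topics, the effect of logic extends across the simplex, and no condition on $r_{\max}$ is needed. Let
$$\mathcal O=\{\mathbf x\in\operatorname{int}\Delta_n:\det W(\mathbf x)\ne0\}.$$
This open set has full volume in $\Delta_n$. Otherwise the polynomial $\det W$ would vanish on $\mathcal H_n$. Being affine in each variable, it would then be a constant multiple of $\mathbf 1^\top\mathbf x-1$. This is impossible for $n\ge3$, since $\det W(\mathbf 1)=1$ and $\det W(\mathbf 1-\mathbf e_1)=0$.

**Theorem 2 (Prescribed self-appraisal maps).** *Suppose that Assumption 1 holds and $R$ has a negative entry. Let $F:\mathcal O\to\operatorname{int}\Delta_n$ be $\mathrm C^1$, let $\mathcal K\subset\mathcal O$ be compact, and let $\delta'>0$. There is an $m_0$ with the following property. Take any $m\ge m_0$, any $\delta>0$, and any linear rule for which there are $n$ disjoint pairs of topics, each with two unequal saliences. Then some positive admissible profile of heterogeneity below $\delta$ satisfies*
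$$\|\boldsymbol\phi-F\|_{\mathrm C^1(\mathcal K)}<\delta' .$$

The number $m_0$ depends neither on $\delta$ nor on how small the differences in salience are.

The proof uses topics as the states of an automaton, in the spirit of [13]. Let $\mathcal W$ be a finite set of words over $\mathcal I$ that is closed under taking prefixes, including the empty word $\varnothing$. The *word class* of $\mathcal W$ has one topic for each word. Row $\omega$ of $\bar C_i$ has weight $\epsilon$ in column $\omega i$ if $\omega i\in\mathcal W$, and all its remaining weight in column $\varnothing$.

At $\epsilon=0$, these matrices have rank one. By Lemma 1, the class is regular for small $\epsilon$, and its compositions $\boldsymbol\pi_i^0$ tend to $\mathbf e_\varnothing$ in $\mathrm C^1$ as $\epsilon\to0$. Equations (2) and (3) give
$$\alpha_j\pi^0_{j,\omega i}=\epsilon\,\alpha_i\pi^0_{i,\omega}\,w_{ij}\qquad(\omega i\in\mathcal W).\tag{11}$$

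*Proof of Theorem 2:* Let $r_{ab}<0$. Since row $a$ sums to one, it also has an entry $r_{ab'}>0$. By irreducibility, there is a walk $i_1,\dots,i_l=a$ along nonzero entries of $R$ that visits every agent. The function
$$B(\mathbf x)=\alpha_{i_1}(\mathbf x)(1-x_a)\prod_{t<l}w_{i_ti_{t+1}}(\mathbf x)$$
is smooth on $\Delta_n$ and has no interior zero.

*Polynomial approximation.* Using a cutoff function, choose a positive $\mathrm C^1$ vector function $\mathbf g$ on $\Delta_n$ with $g_i=F_i/\alpha_i$ near $\mathcal K$ and $\mathbf g=\mathbf 1$ outside a compact subset of $\mathcal O$. The function $B^{-1}\widetilde W^{-1}(\mathbf g-\mathbf 1)$, extended by zero, is $\mathrm C^1$. Approximate it in $\mathrm C^1(\Delta_n)$ by a polynomial vector $\mathbf P$, and put
$$\hat{\mathbf g}=\mathbf 1+B\,\widetilde W\mathbf P .$$
If the approximation is good enough, then $\hat{\mathbf g}>0$ on $\Delta_n$, and the map with entries $\alpha_i\hat g_i/\boldsymbol\alpha^\top\hat{\mathbf g}$ is within $\delta'/2$ of $F$ in $\mathrm C^1(\mathcal K)$. Let $d$ be the degree of $\mathbf P$.

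*Realizing polynomials.* For a multi-index $\mathbf k$ of total degree $|\mathbf k|\le d$, form the word $\omega(\mathbf k)$ from $i_1\cdots i_l$ by repeating the first occurrence of each agent $i$ a further $k_i$ times. Let $\mathcal W$ consist of all prefixes of these words, and set $m_0=|\mathcal W|+2n+1$. Let $S_0$ be the word class of $\mathcal W$. Iterating (11) gives, for $j\ne a$,
$$\alpha_j\pi^0_{j,\omega(\mathbf k)}=\epsilon^{\,l+|\mathbf k|}\,r_{aj}\,B_\epsilon(\mathbf x)\,\mathbf x^{\mathbf k},\qquad B_\epsilon=\pi^0_{i_1,\varnothing}B .$$
The choices $j=b$ and $j=b'$ give opposite signs. Therefore nonnegative couplings in (5) can produce $B_\epsilon$ times any real polynomial of degree at most $d$.

*Assigning topics.* Let $S_k=\{p_k,q_k\}$, $1\le k\le n$, be the pairs with unequal saliences. On $S_k$, let every row of $\bar C_i$ equal $\mathbf e_{p_k}+\epsilon[i=k](\mathbf e_{q_k}-\mathbf e_{p_k})$. Use any $|\mathcal W|$ other topics for $S_0$. The remaining topics form $S_{n+1}$, on which all rows equal one basis vector $\mathbf e_{p_{n+1}}$. Then $\boldsymbol\theta^\top(\boldsymbol\pi_j^k-\boldsymbol\pi_j^{n+1})=(\widetilde WE)_{jk}$, where
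$$E_{jk}=\epsilon(\theta_{q_k}-\theta_{p_k})[j=k]+\theta_{p_k}-\theta_{p_{n+1}} .$$
The determinant of $E$ is a polynomial of degree $n$ in $\epsilon$, so $E$ is invertible for small $\epsilon>0$. Choose the couplings so that
$$(h_1,\dots,h_n)^\top=\theta_\varnothing B_\epsilon E^{-1}\mathbf P,\qquad h_{n+1}=-\sum_{k\le n}h_k .$$
The denominator in (6) equals one, so Lemma 2 applies. The limiting compositions satisfy
$$\boldsymbol\theta^\top\boldsymbol\sigma_j=\boldsymbol\theta^\top\boldsymbol\pi_j^0+\theta_\varnothing B_\epsilon(\widetilde W\mathbf P)_j .$$
As $\epsilon\to0$, the right side tends to $\theta_\varnothing\hat g_j>0$ in $\mathrm C^1(\Delta_n)$. The heterogeneity of $\{\bar C_i\}$ is at most $2\epsilon$. Fix a sufficiently small $\epsilon$, and then take a profile far enough along the sequence of Lemma 2. ∎

**Corollary 1 (Prescribed long-run power).** *Suppose that Assumption 1 holds and $R$ has a negative entry. Let $\mathbf z_1,\dots,\mathbf z_k\in\mathcal O$ be distinct, with $k\ge1$, and let $\delta>0$. For all large $m$ and every linear rule as in Theorem 2, some positive admissible profile of heterogeneity below $\delta$ has an orbit of period $k$ within $\delta$ of $(\mathbf z_1,\dots,\mathbf z_k)$. This orbit attracts all initial states outside a set of relative volume $\delta$.*

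*Proof:* Take small disjoint closed balls in $\mathcal O$ around the points $\mathbf z_j$. Add a compact subset of $\mathcal O$, disjoint from them, so that the union $\mathcal K$ has relative volume above $1-\delta$. Choose $F$ equal to $\mathbf z_{j+1}$ near the $j$th ball, with indices modulo $k$, and equal to $\mathbf z_1$ near the rest of $\mathcal K$. A sufficiently close $\mathrm C^1$ approximation contracts each ball into the next and sends the rest of $\mathcal K$ into the first ball. ∎

For example, with $k=1$, the least central agent can acquire more than 99% of the power from more than 99% of the initial states.

## V. Dynamics without Antagonism

### A. Global Convergence for All Positive Logic

For nonnegative weights, the cancellation in (7) is unavailable. We show that the number of agents and topics then limits how sharply compositions can respond to self-weights. Write
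$$\chi=1-2r_{\max},\qquad \tau_i=\frac{x_i}{1-x_i},\qquad \xi_i=\log\tau_i .$$
A dot denotes the derivative, defined almost everywhere, along a Lipschitz path in $\operatorname{int}\Delta_n$. The following criterion does not depend on the signs in $R$.

**Lemma 3 (Convergence criterion).** *Let $\chi>0$, let the profile be admissible, and put $g_i=f(\boldsymbol\pi_i)$. Suppose that $g_i/g_j\le K<1+\chi$ on $\Delta_n$ for all $i,j$. Suppose also that $|\dot g_i/g_i|\le\frac14\chi^2\|\dot{\boldsymbol\xi}\|_\infty$ along every such path. Then $\boldsymbol\phi$ has a unique interior equilibrium, and every nonvertex trajectory converges to it exponentially.*

*Proof:* Let a superscript $+$ denote the value after one update. By (1) and (4),
$$\tau_i^+=\frac{r_ig_i(1+\tau_i)}{\sum_{j\ne i}r_jg_j(1+\tau_j)}\le\vartheta(1+\tau_i),\qquad \vartheta=K\frac{1-\chi}{1+\chi}<1-\chi .\tag{12}$$
Every nonvertex trajectory therefore enters the forward invariant set $\{\max_ix_i\le1-\chi\}$. On this set, $x_i^+\ge\chi r_i/K$. Hence every nonvertex trajectory enters the compact, convex, forward invariant set
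$$\mathcal X=\{\mathbf x\in\Delta_n:\ \chi r_i/K\le x_i\le1-\chi\ \text{ for all }i\}.$$

Logarithmic differentiation of the equality in (12) gives
$$\dot\xi_i^+=x_i\dot\xi_i+\frac{\dot g_i}{g_i}-\sum_{j\ne i}\frac{x_j^+}{1-x_i^+}\Big(x_j\dot\xi_j+\frac{\dot g_j}{g_j}\Big).$$
The weights in the sum add to one. On $\mathcal X$, for $i\ne j$, we have $1-x_i-x_j\ge\chi(1-r_i-r_j)/K\ge\chi^2/K$. Consequently,
$$\|\dot{\boldsymbol\xi}^+\|_\infty\le\Big(1-\frac{\chi^2}K+\frac{\chi^2}2\Big)\|\dot{\boldsymbol\xi}\|_\infty .$$
The factor is below one because $K<2$. Thus $\boldsymbol\phi$ contracts the metric on $\mathcal X$ obtained by taking the infimum of $\int\|\dot{\boldsymbol\xi}\|_\infty$ over paths in $\mathcal X$. This metric is equivalent to the Euclidean one, and Banach's theorem applies. ∎

**Theorem 3 (Convergence uniformly over logic).** *Let $R\ge0$ be irreducible, with $r_{\max}<1/2$. Suppose that*
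$$|\log f(\boldsymbol\pi)-\log f(\boldsymbol\pi')|\le\ell\,\|\boldsymbol\pi-\boldsymbol\pi'\|_1\ \text{ on }\Delta_m,\qquad \ell\le\frac{(1-2r_{\max})^2}{2nm}.\tag{13}$$
*Then every positive profile is admissible and has a unique interior equilibrium. Every nonvertex trajectory converges to that equilibrium exponentially.*

*Proof:* The matrix $\mathcal A(\mathbf x)$ is stochastic, and it is irreducible and aperiodic away from the vertices. At $\mathbf e_i$, the states of agent $i$ form an aperiodic closed class that is reachable from every state. The profile is therefore regular. Its compositions lie in $\Delta_m$ away from the vertices, and hence everywhere by continuity.

We bound their derivatives by the method of [16]. The Markov chain tree theorem [15] states that the stationary weight of a state in an irreducible chain is proportional to the total weight of the spanning trees directed toward that state. The weight of a tree is the product of its transition probabilities.

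Fix an agent $j$ and consider all trees rooted at a state $(j,p)$. Such a tree uses one entry from every row of $\mathcal A$ except the row of its root. Each entry in a row of agent $i$ is a nonnegative constant times either $x_i$ or $1-x_i$. After division by the common factor $(1-x_j)^{-1}\prod_i(1-x_i)^m$, the weight of a tree $T$ becomes
$$c_T\exp(\mathbf k_T^\top\boldsymbol\xi),\qquad c_T\ge0,\quad \mathbf k_T\in\{0,\dots,m\}^n .$$
Normalize these weights to a probability distribution on the trees. Then $\boldsymbol\pi_j$ is the law of the root topic.

The derivative of this distribution has $\ell_1$-norm $\mathbb E|Y-\mathbb EY|$, where $Y=\mathbf k_T^\top\dot{\boldsymbol\xi}$. The values of $Y$ lie in an interval of length at most $nm\|\dot{\boldsymbol\xi}\|_\infty$. Since a mean absolute deviation is at most half the range,
$$\|\dot{\boldsymbol\pi}_j\|_1\le\tfrac12nm\|\dot{\boldsymbol\xi}\|_\infty .$$
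Together with (13), this gives the derivative hypothesis of Lemma 3. The other hypothesis holds with $K=e^{2\ell}\le e^{\chi/3}<1+\chi$. ∎

**Corollary 2 (Sign dichotomy).** *Suppose that Assumption 1 holds, $r_{\max}<1/2$, and $m\ge3$. The following are equivalent.*

1. *The network has no antagonistic tie.*
2. *For some topic-sensitive rule and every positive admissible profile, one equilibrium attracts all nonvertex states.*
3. *For some topic-sensitive rule and every positive admissible profile, all trajectories converge.*

*Proof:* Theorem 3, applied to a nonconstant linear rule with $\boldsymbol\theta$ near $\mathbf 1$, shows that 1 implies 2. The vertices are fixed, so 2 implies 3. Theorem 1 shows that 3 implies 1. ∎

**Remark 3.** Logic does affect the equilibrium in Theorem 3. Suppose that $f$ is topic-sensitive, $m\ge3$, and $\operatorname{rank}W(\mathbf x^*)>1$. Then some column $a$ of $\widetilde W(\mathbf x^*)$ is nonconstant. Apply Lemma 5 to two distinct entries of this column, and let every row of $C_i$ equal $u\mathbf e_1+(1-u)\mathbf c+u\epsilon[i=a](\mathbf e_2-\mathbf e_1)$. For this profile, and for all nearby positive ones, $\mathbf x^*$ is not an equilibrium.

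### B. Sharpness of the Hypotheses

We first show that the order $1/m$ in (13) cannot be improved, and that Theorem 3 does not extend to the signed logic matrices allowed in [10].

**Proposition 1.** *Let $R\ge0$ be irreducible, with $r_{\max}<1/2$ and $\operatorname{rank}W(\mathbf x^*)>1$.*

1. *There are $\ell_0,A>0$, depending only on $R$, with the following property. If $0<\ell\le\ell_0$ and $m\ge A/\ell$, then the linear rule with $\boldsymbol\theta=\mathbf 1+\ell\mathbf e_2$ has a positive profile with at least three interior equilibria.*
2. *For $m\ge3$ and every topic-sensitive rule, both conclusions of Theorem 1 hold with admissible profiles that are positive outside one row of one logic matrix. The entries of that row exceed $-\delta$.*

*Proof:* Choose a nonconstant column $a$ of $\widetilde W(\mathbf x^*)$.

*Proof of Statement 1.* Let $\widehat G(\mathbf x,t)\in\Delta_n$ have entries proportional to $\alpha_j(\mathbf x)(1+t\widetilde w_{ja}(\mathbf x))$. For small $|t|$, this map is a contraction of $\mathcal B$ into its interior, with a smooth fixed point $\mathbf y(t)$. Since $\partial_t\widehat G(\mathbf x^*,0)\ne0$, we have $\mathbf y'(0)\ne0$. The entries of $\mathbf y'(0)$ sum to zero. Hence there is an agent $k$ with $(\log y_k)'\ge c_0>0$ on some interval $[0,\ell_0]$.

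Let $S_1=\{1,2\}$, with every row of $\bar C_i$ equal to $\mathbf e_2$ if $i=a$ and to $\mathbf e_1$ otherwise. Let $S_0$ be the word class of $\{\varnothing,k,kk,\dots,k^d\}$, where $d=m-3$. Take its parameter $\epsilon$ so small that the class is regular and $\pi^0_{k,\varnothing}\in[\frac12,1]$. By (11), a single nonzero coupling produces
$$h_1=\gamma\,\alpha_k\pi^0_{k,\varnothing}\,x_k^d$$
for any desired $\gamma>0$. The limiting map is $\widehat G(\mathbf x,\ell u(\mathbf x))$, where $u=h_1/(1+h_1)$. For a sufficiently large $A$,
$$\frac{h_1(\mathbf y(3\ell/4))}{h_1(\mathbf y(\ell/4))}\ge\tfrac12\big(\min_{\mathcal B}\alpha_k\big)e^{c_0\ell d/2}>9 .$$
Choose $\gamma$ so that the numerator exceeds $3$ and the denominator is below $1/3$. Then $v\mapsto u(\mathbf y(\ell v))-v$ has signs $+,-,+,-$ at $v=0,\frac14,\frac34,1$.

Lemma 2 gives a positive profile whose map differs from the limiting map by an arbitrarily $\mathrm C^1$-small function $\mathbf E$. Let $\mathbf y_{\mathbf E}(t)$ be the fixed point of the contraction $\widehat G(\cdot,t)+\mathbf E$. The four signs persist with $\mathbf y_{\mathbf E}$ in place of $\mathbf y$, so there are three zeros $v$. Each gives an equilibrium $\mathbf y_{\mathbf E}(\ell v)$ at which $u=v$, and these equilibria are therefore distinct.

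*Proof of Statement 2.* Choose $b$ with $r_{ab}>0$. Repeat the proof of Theorem 1, applying Lemma 5 to two distinct entries of column $a$. The only change is that $\gamma^1_{b,2}$ in (8) may be negative. The proof of Lemma 2 used the signs of the couplings only to make $C_i^\eta$ nonnegative. Negative entries can now occur only in row $2$ of $C_b^\eta$, and they are $O(\eta)$.

It remains to check that the final matrix of agent $b$ is ES with positive diagonal. Column $2$ of $C_b^\eta$ is zero, and deleting row and column $2$ leaves a positive stochastic matrix. Thus $1$ is simple and dominant, and its left eigenvector is positive outside position $2$. These properties persist after mixing with a small weight $\zeta$. After mixing, the second entry of the normalized left eigenvector and the second diagonal entry both equal $\zeta/m>0$. ∎

Finally, the condition $m\ge3$ in Theorem 1 and Corollary 2 cannot be dropped.

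**Example 1 (Two topics).** Let
$$R=\begin{bmatrix}0&-0.1&1.1\\0.5&0&0.5\\0.5&0.5&0\end{bmatrix},\qquad \mathbf r=\Big(\frac13,\frac15,\frac7{15}\Big)^{\!\top}.$$
The numbers $b_{ij}=1-r_{ij}r_{ji}$ are $b_{12}=1.05$, $b_{13}=0.45$, and $b_{23}=0.75$. Since $W$ has trace one, its other two eigenvalues are $\pm t$, where
$$1-t^2=\sum_{i<j}b_{ij}(1-x_i)(1-x_j)\in[0.45,1.4].$$
So Assumption 1 holds, and Theorem 1 applies for every $m\ge3$.

Now take $m=2$ and any positive regular profile. The first entry of $C_i^\top\boldsymbol\pi_i$ is $v_i=\lambda_i\pi_{i,1}+(1-\lambda_i)c_i$, with constants $\lambda_i\in(-1,1)$ and $c_i\in(0,1)$. Equation (3) becomes
$$\pi_{i,1}=(\widetilde W\mathbf v)_i,\qquad \big(I+\operatorname{diag}(\mathbf s)(I-\widetilde R)\big)\mathbf v=\mathbf c,\qquad s_i=\frac{(1-x_i)\lambda_i}{1-\lambda_i}>-\frac12 .$$
In the positive variables $y_i=s_i+\frac12$, the determinant of this system is
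$$0.0625+0.25y_1+0.1y_2+0.4y_3+\sum_{i<j}b_{ij}y_iy_j .$$
All seven coefficients are positive. The numerators in Cramer's rule are combinations of the same monomials, with bounded coefficients. Hence $\mathbf v$ and $(1+y_i)\,\partial\mathbf v/\partial y_i$ are bounded independently of the profile.

Since $\dot s_i=-s_ix_i\dot\xi_i$ and $|\dot x_i|\le|\dot\xi_i|$, there is an absolute constant $A'$ with $\|\boldsymbol\pi_i\|_1\le A'$ and $\|\dot{\boldsymbol\pi}_i\|_1\le A'\|\dot{\boldsymbol\xi}\|_\infty$. By Lemma 3, every linear rule with $\boldsymbol\theta$ sufficiently close to $\mathbf 1$ converges globally for all positive admissible profiles, despite the antagonistic tie.

## VI. Concluding Remarks

We have studied when self-appraisal can respond to topics without losing the convergence of the DF model. Under Assumption 1, with at least three topics, positive logic, and all centralities below one half, a topic-sensitive rule of the form (4) can guarantee convergence exactly when the network is cooperative. The two features combined in [10] thus interact strongly once self-appraisal can detect them.

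The negative results concern guarantees. The profiles that produce cycles and chaos form open sets, but they contain weakly coupled classes of topics, so their discussions converge slowly. We do not claim that they are typical. They are also consistent with the local robustness theorem of [10], which treats the total-mass rule near a fixed profile with a given spectral gap.

Two questions remain. One is how much topic sensitivity a signed network can tolerate when discussions must converge at a prescribed rate. The other concerns mechanisms outside (4), such as separate self-weights for each topic.

## Appendix

**Lemma 4 (Local contraction).** *Let $r_{\max}<1/2$ and define $|\mathbf v|^2=\sum_ix_i^*v_i^2/r_i$. There are constants $0<\lambda<1<\beta$ with $\beta\lambda<1$, and a closed $|\cdot|$-ball $\mathcal B\subset\operatorname{int}\Delta_n$ centered at $\mathbf x^*$, with the following properties.*

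1. *For $\mathbf x,\mathbf z\in\mathcal B$, we have $\beta^{-1}|\mathbf x-\mathbf z|^2\le Q_{\mathbf z}(\mathbf x)\le\beta|\mathbf x-\mathbf z|^2$.*
2. *For every rule there is an $\epsilon_1>0$ such that $U$ contains the closed $\epsilon_1$-neighborhood of $\Delta_m$ and the following holds. Let $\mathcal D\subseteq\mathcal B$, and let $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_n:\mathcal D\to\mathcal H_m$ be $\epsilon_1$-Lipschitz and stay within $\epsilon_1$ of one point $\bar{\boldsymbol\pi}\in\Delta_m$. Then $\mathbf x\mapsto\Psi(\mathbf x,\boldsymbol\sigma(\mathbf x))$ is $\lambda$-Lipschitz and maps $\mathcal D$ into $\operatorname{int}\mathcal B$.*

*Distances in $\mathcal H_m$ are measured in the $\ell_1$-norm.*

*Proof:* Let $\Theta=\operatorname{diag}(1/(1-x_i^*))$. The Jacobian of $\boldsymbol\alpha$ at $\mathbf x^*$ is $J=(\operatorname{diag}(\mathbf x^*)-\mathbf x^*\mathbf x^{*\top})\Theta$. As in [5], the $j$th absolute column sum of $\Theta J\Theta^{-1}$ is
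$$x_j^*+\sum_{i\ne j}\frac{x_i^*x_j^*}{1-x_i^*}<1,$$
because $x_j^*<1-x_i^*$. So $J$ has spectral radius below one.

By (1), $|\mathbf v|^2=\kappa(\mathbf x^*)\mathbf v^\top\Theta\mathbf v$. Since $\Theta J$ is symmetric, $J$ is self-adjoint for this norm, and its operator norm $|J|$ is below one. Choose $|J|<\lambda_0<\lambda<1$ and $\beta\in(1,1/\lambda)$. On a sufficiently small ball $\mathcal B$, the map $\boldsymbol\alpha$ is $\lambda_0$-Lipschitz and $\alpha_i(\mathbf x)/x_i^*\in[\beta^{-1},\beta]$. This proves Statement 1.

For Statement 2, write $f(\boldsymbol\sigma_i)=f(\bar{\boldsymbol\pi})(1+d_i)$. The rule is Lipschitz and bounded away from zero on a fixed compact neighborhood of $\Delta_m$. Hence the supremum norm and the Lipschitz constant of $d_i$ are $O(\epsilon_1)$, uniformly in $\bar{\boldsymbol\pi}$ and $\mathcal D$. The same bounds hold for
$$\Psi_i-\alpha_i=\frac{\alpha_i(d_i-\boldsymbol\alpha^\top\mathbf d)}{1+\boldsymbol\alpha^\top\mathbf d}.$$
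Since $\boldsymbol\alpha$ fixes the center of $\mathcal B$ and $\lambda_0<\lambda$, the claim follows for small $\epsilon_1$. ∎

**Lemma 5 (Detecting topic sensitivity).** *Let $m\ge3$, let $f$ be topic-sensitive, and let $0\le\omega_1<\omega_2$ and $\epsilon_0>0$. After relabeling the topics, there are $\epsilon\in(0,\epsilon_0]$, $u\in(0,1]$, and $\mathbf c\in\Delta_m$ with support $\{3,\dots,m\}$ such that the function*
$$\varphi(t)=f\big(u\mathbf e_1+(1-u)\mathbf c+ut(\mathbf e_2-\mathbf e_1)\big)$$
*satisfies $\varphi(\epsilon\omega_1)\ne\varphi(\epsilon\omega_2)$.*

*Proof:* We may assume that $t_0=\epsilon_0\omega_2\le1$. Suppose that the claim fails for every labeling. Then $\varphi(t)=\varphi(t\omega_1/\omega_2)$ for $0<t\le t_0$, and iteration gives $\varphi(t)=\varphi(0)$. By continuity, this also holds when $\mathbf c$ has smaller support. Thus, whenever $\boldsymbol\pi\in\Delta_m$, $p\ne q$, and $\pi_q\le t_0\pi_p$, moving all the weight of topic $q$ to topic $p$ leaves $f$ unchanged.

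Take a point in the relative interior of the facet $\{\pi_q=0\}$. A small weight can be moved from any topic $p\neq q$ to $q$, and then from $q$ to any other topic, without changing $f$. So $f$ is constant on that facet. Since $m\ge3$, any two facets meet, and $f$ is constant on $\partial\Delta_m$.

Finally, if $\min_q\pi_q\le t_0/m$, moving the smallest coordinate onto the largest leaves $f$ unchanged and produces a boundary point. Hence $f$ is constant on a neighborhood of $\partial\Delta_m$, a contradiction. ∎

The last lemma is a simple instance of the crossing argument of [14].

**Lemma 6 (Horseshoe criterion).** *Let $\boldsymbol\phi:\Delta_n\to\Delta_n$ and $\varrho:\Delta_n\to\mathbb R$ be continuous, and let $t_1<t_2<t_3$ be values of $\varrho$. Suppose that $\varrho\circ\boldsymbol\phi<t_1$ on $\{\varrho=t_2\}$, and that $\varrho\circ\boldsymbol\phi>t_3$ on $\{\varrho=t_1\}\cup\{\varrho=t_3\}$. Then there are a compact forward invariant set $\Omega$ and a continuous surjection $\Omega\to\{0,1\}^{\mathbb N}$ that intertwines $\boldsymbol\phi$ with the shift.*

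*Proof:* Let $\Sigma_0=\{t_1\le\varrho\le t_2\}$ and $\Sigma_1=\{t_2\le\varrho\le t_3\}$. Let $\Omega$ consist of the points whose forward orbit stays in $\Sigma_0\cup\Sigma_1$. This set is compact and avoids $\{\varrho=t_2\}$. The itinerary through $\Sigma_0$ and $\Sigma_1$ is therefore well defined and continuous on $\Omega$, and it intertwines $\boldsymbol\phi$ with the shift.

Call a path *crossing* if it lies in $\Sigma_0\cup\Sigma_1$ and joins the levels $t_1$ and $t_3$. Crossing paths exist because $\Delta_n$ is path connected. For each $j\in\{0,1\}$, a crossing path has a subpath in $\Sigma_j$ that joins the two levels bounding $\Sigma_j$. The image of this subpath joins $\{\varrho<t_1\}$ to $\{\varrho>t_3\}$, so it contains a crossing path.

Given any sequence of symbols, repeat this step along the sequence. This yields nested nonempty compact parameter intervals of the initial path. A parameter in their intersection gives a point with the prescribed itinerary. ∎
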